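# A Spectral Empirical Bernstein Inequality: Application to the Risk of Every Online Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Martingale inequalities certify the *average* risk of the hypotheses produced by an online learner. We give simultaneous confidence intervals for the risk of *each* hypothesis, for an arbitrary algorithm. Each interval is issued $m$ examples after its hypothesis, and no example is withheld from training. The leading term of the total width is $\operatorname{tr}\sqrt K$, where $K$ is the unknown, data-dependent covariance matrix of the losses along the run. A matching lower bound determines the minimax accuracy for every spectrum of $K$ and every $m$, up to logarithmic factors and an additive $1/m$. For instance, if the losses turn out to span $d$ dimensions, a look-ahead of $\sqrt n$ examples gives average width $\tilde O(\sqrt{d/n})$, as if that span had been fixed before seeing the data.

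## 1 INTRODUCTION

An online algorithm reads i.i.d. examples $z_1,z_2,\dots$ and produces hypotheses $h_0,h_1,\dots$. Its user wants to know the risk $R(h_t)$ of the current hypothesis. The classical analyses test $h_t$ on $z_{t+1}$ and control only the sum of the risks [Blum et al., 1999, Cesa-Bianchi et al., 2004, Cesa-Bianchi and Gentile, 2008]. Peel, Anthoine and Ralaivola [2013] proposed testing $h_t$ on $z_{t+2}$ as well, in order to estimate the variance of its loss. If $K$ is the covariance matrix of the losses of $h_0,\dots,h_{n-1}$, the deviation they aim at is
$$\Big|\sum_t\big(\hat R_t-R(h_t)\big)\Big|\lesssim\sqrt{\operatorname{tr}K},$$
where $\hat R_t$ is the estimate of $R(h_t)$. Later empirical Bernstein inequalities for changing means also concern the running average [Howard et al., 2021].

Guarantees for individual hypotheses have required more. The cram method [Jia et al., 2024] and OEUVRE [Pardeshi et al., 2025], which are the closest works, re-evaluate past hypotheses on later examples and assume that the algorithm is stable. Sequential PAC-Bayes bounds pay a divergence term [Mhammedi et al., 2019, Wu et al., 2024]. Bounds in terms of the dimension of the trajectory need to control its dependence on the data, or assume stability [Şimşekli et al., 2020, Tuci et al., 2025]. Low-rank structure has been used to evaluate models that were fixed independently of the test examples [Fisch et al., 2026, Tolochinsky et al., 2026].

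We show that the look-ahead of Peel et al., lengthened to $m$ examples and applied to covariances, handles every algorithm. We construct simultaneously valid intervals $\hat R_t\pm W_t$, available at time $t+m$, such that up to logarithms
$$\sum_t\big|\hat R_t-R(h_t)\big|\le\sum_tW_t\lesssim\operatorname{tr}\sqrt K+\frac nm\sqrt{1+\ln\det\Big(I+\frac mnK\Big)}.$$
Moving the absolute value inside the sum thus exchanges the trace and the square root. We also prove that no estimator has a better rate in terms of the spectrum of $K$, even if it knows the algorithm and can retrain it. For classification with a known input distribution, the look-ahead and the second term both disappear.

The main tool is an online matrix factorization. Nikolov et al. [2026] introduced online factorization for other norms, with vectors that are observed exactly. Here the inner product is unknown, and its successive estimates are inconsistent with one another. We give an update whose errors do not accumulate. Its analysis borrows the square-root potential of AdaGrad [Duchi et al., 2011], and we combine it with the log-determinant bound on online ridge leverage scores [Cohen et al., 2016].

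Section 2 collects standard tools and Section 3 proves the inequality. Section 4 applies it to online learning and proves the lower bound. Section 5 treats stochastic gradient descent.

## 2 PRELIMINARIES

### 2.1 Adapted Sequences of Functions

**Definition 1 (Adapted sequence).** Let $\mathcal D$ be a distribution and $(\mathcal F_k)_{0\le k\le N}$ a filtration. An *adapted sequence with batches of size $m$* consists, for $1\le k\le N$, of

- an $\mathcal F_{k-1}$-measurable random function $f_k$ with values in $[0,1]$;
- an $\mathcal F_k$-measurable batch $Z_{k,1},\dots,Z_{k,m}$, i.i.d. with law $\mathcal D$ and independent of $\mathcal F_{k-1}$.

We write
$$r_k=\int f_k\,d\mathcal D,\qquad K_{jk}=\int (f_j-r_j)(f_k-r_k)\,d\mathcal D.$$
Both quantities are random. We also put $\phi_k=(f_1,\dots,f_k)^\top$ and $\mathbf r_k=(r_1,\dots,r_k)^\top$.

### 2.2 Bernstein Inequalities

**Theorem 1 (Bernstein inequalities).**

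(a) [Boucheron et al., 2013, Theorem 2.10] *Let $X_1,\dots,X_T$ be i.i.d. and centered, with variance at most $\sigma^2$ and $|X_i|\le B$. With probability at least $1-2e^{-L}$,*
$$\Big|\frac1T\sum_iX_i\Big|\le\sqrt{\frac{2\sigma^2L}T}+\frac{BL}{3T}.$$

(b) [Tropp, 2012, Theorem 1.4] *Let $Y_i$ be independent centered symmetric $k\times k$ matrices with $\|Y_i\|\le B$ and $\|\sum_i\mathbb EY_i^2\|\le\sigma^2$. Then*
$$\mathbb P\Big[\Big\|\sum_iY_i\Big\|\ge t\Big]\le2k\exp\Big(-\frac{t^2/2}{\sigma^2+Bt/3}\Big).$$

### 2.3 Matrices

We write $Q_{[k]}$ for the leading $k\times k$ block of $Q$, and $X=X_+-X_-$ for the decomposition of a symmetric matrix into positive and negative parts. The symbol $\dagger$ denotes the pseudo-inverse and $\|\cdot\|_*$ the sum of the singular values. Vectors and matrices are padded with zeros when used in a larger dimension. Inverses are taken before padding.

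On positive semidefinite matrices, the square root is monotone for $\preceq$, and the maps $A\mapsto\operatorname{tr}\sqrt A$ and $A\mapsto\ln\det(I+A)$ are concave [Bhatia, 1997]. For $A\succeq0$ and $v$ in the range of $A$,
$$v^\top A^\dagger v=\max_y\,\big(2y^\top v-y^\top Ay\big).\tag{1}$$

## 3 SPECTRAL EMPIRICAL BERNSTEIN INEQUALITY

A linear combination of $f_1,\dots,f_s$ that is fixed at round $s$ can be tested on all later examples. We call its coefficient vector a *probe*. We will write each new function as a combination of probes plus a residual. The weights of this combination may depend on the data in any way, because they enter the proof only through the Cauchy–Schwarz inequality. We begin with the deterministic construction of the probes.

**Definition 2 (Online factorization).** At step $k\le N$ we receive a vector $v_k\in\mathbb R^k$ with nonzero last coordinate, and a $k\times k$ matrix $Q_k\succ0$. Put $M_k=\sum_{s\le k}v_sv_s^\top\succ0$ and $P=Q_k^{1/2}$. Starting from $A_0=0$, set
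$$\Gamma_k=P^{-1}(PM_kP)^{1/2}P^{-1},\qquad\Delta_k=P^{-1}\big[P(\Gamma_k-A_{k-1})P\big]_+P^{-1},\qquad A_k=A_{k-1}+\Delta_k.$$
The probes of step $k$ are the columns $c_{k,1},\dots,c_{k,k}$ of $\Delta_k^{1/2}$. Finally, set
$$\alpha^k_{s,i}=c_{s,i}^\top A_k^{-1}v_k,\qquad a_k=v_k^\top A_k^{-1}v_k,\qquad b_k=\operatorname{tr}(Q_k\Delta_k).$$

By construction $A_k\succeq\Gamma_k\succ0$ and $\Gamma_kQ_k\Gamma_k=M_k$. Since $A_k=\sum_{i\le s\le k}c_{s,i}c_{s,i}^\top$, we have
$$v_k=\sum_{i\le s\le k}\alpha^k_{s,i}c_{s,i},\qquad\sum_{i\le s\le k}(\alpha^k_{s,i})^2=a_k,\qquad\sum_{i\le s}c_{s,i}^\top Q_sc_{s,i}=b_s.\tag{2}$$

**Lemma 1 (Factorization lemma).** *Let $Q\succ0$ be an $N\times N$ matrix, and put $S_k=(Q^{1/2}M_kQ^{1/2})^{1/2}$ and $\nu_k=\operatorname{tr}S_k$, with $S_0=0$.*

(i) *We always have $\sum_kb_k\le2\sum_ka_k$.*

(ii) *If $Q_k\preceq\kappa Q_{[k]}$, then $a_k\le2\sqrt\kappa\,(\nu_k-\nu_{k-1})$.*

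(iii) *If $Q_k=Q_{[k]}$ for all $k$, then $b_k=\nu_k-\nu_{k-1}$.*

*Proof.* (i) Let $X=P(\Gamma_k-A_{k-1})P$. Then $P(A_k-\Gamma_k)P=X_-$ and $P\Delta_kP=X_+$, so $(A_k-\Gamma_k)Q_k\Delta_k=0$. Take $c$ in the range of $\Delta_k$ and put $y=A_k^{-1}c$. By Cauchy–Schwarz,
$$c^\top Q_kc=y^\top A_kQ_kc=y^\top\Gamma_kQ_kc\le\sqrt{y^\top M_ky}\,\sqrt{c^\top Q_kc}.$$
Hence $c^\top Q_kc\le\sum_{s\le k}(c^\top y_s)^2$, where $y_s=A_k^{-1}v_s$. Summing over the probes of step $k$ gives
$$b_k\le\sum_{s\le k}y_s^\top\Delta_ky_s.$$
The term $s=k$ is at most $y_k^\top A_ky_k=a_k$. For $s<k$, apply (1) to $A_{k-1}$ and $v_s$ with $y=y_s$. This gives
$$y_s^\top\Delta_ky_s\le v_s^\top A_{k-1}^{-1}v_s-v_s^\top A_k^{-1}v_s.$$
For fixed $s$, these differences telescope over $k>s$ to at most $a_s$. This proves (i).

(ii) We have
$$(Q^{1/2}\Gamma_kQ^{1/2})^2=Q^{1/2}\Gamma_kQ_{[k]}\Gamma_kQ^{1/2}\succeq S_k^2/\kappa.\tag{3}$$
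Taking square roots and using $A_k\succeq\Gamma_k$ yields $Q^{1/2}A_kQ^{1/2}\succeq S_k/\sqrt\kappa$. The vector $\tilde v=Q^{1/2}v_k$ satisfies $\tilde v\tilde v^\top=S_k^2-S_{k-1}^2$, so the range of $S_k$ contains both $\tilde v$ and the range of $S_{k-1}$. By (1), $a_k\le\sqrt\kappa\,\tilde v^\top S_k^\dagger\tilde v$. With $E=S_k-S_{k-1}$,
$$\tilde v^\top S_k^\dagger\tilde v=\operatorname{tr}\big(S_k^\dagger(S_k^2-S_{k-1}^2)\big)=2\operatorname{tr}E-\operatorname{tr}(ES_k^\dagger E)\le2\operatorname{tr}E.$$

(iii) Now (3) is an equality with $\kappa=1$, so $Q^{1/2}\Gamma_kQ^{1/2}=S_k$. This matrix is nondecreasing in $k$. By induction $A_k=\Gamma_k$, and therefore $b_k=\operatorname{tr}(S_k-S_{k-1})$. □

We now define the intervals. Let $m=3p$ with $p$ a positive integer, let $0<\delta<1$, and set
$$H=\sum_{k=1}^N\frac1k,\qquad L=\ln\frac{6N^3}\delta,\qquad\beta=\frac{10L}p,\qquad\lambda=N\beta.$$
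The first two thirds of batch $k$ give a matrix version of the instantaneous variance estimator of Peel et al. [2013]:
$$\hat K_k=\frac1p\sum_{i=1}^p\xi_{k,i}\xi_{k,i}^\top,\qquad\xi_{k,i}=\frac{\phi_k(Z_{k,2i-1})-\phi_k(Z_{k,2i})}{\sqrt2}.$$
The last thirds of the batches give, for $s\le k$, the means
$$\bar\phi_{s,k}=\frac1{(k-s+1)p}\sum_{j=s}^k\sum_{i=2p+1}^{3p}\phi_s(Z_{j,i}).$$
Let $e_k$ be the $k$-th basis vector. Run Definition 2 with
$$Q_k=\hat K_k+(\lambda+\beta)I,\qquad u_k=\lambda Q_k^{-1}e_k,\qquad v_k=e_k-u_k.$$
This is allowed because $e_k^\top v_k\ge\beta/(\lambda+\beta)>0$. After batch $k$, output
$$\hat r_k=u_k^\top\bar\phi_{k,k}+\sum_{i\le s\le k}\alpha^k_{s,i}\,c_{s,i}^\top\bar\phi_{s,k},$$
$$W_k=\sqrt{\frac{5L}p}\left(\sqrt{\lambda\,e_k^\top v_k}+\sqrt{a_k\sum_{s\le k}\frac{b_s}{k-s+1}}\right).$$

**Theorem 2 (Spectral empirical Bernstein inequality).** *For every adapted sequence, with probability at least $1-\delta$, we have $|\hat r_k-r_k|\le W_k$ for all $k\le N$, and*
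$$\sum_{k=1}^NW_k\le14\sqrt{\frac{HL}m}\,\operatorname{tr}\sqrt K+\frac{230NL}m\sqrt{H\Big(1+\ln\det\big(I+\tfrac mNK\big)\Big)}.\tag{4}$$

Applying an empirical Bernstein inequality [Maurer and Pontil, 2009] to each batch separately gives the leading quantity $\sum_k\sqrt{K_{kk}}$. The quantity $\operatorname{tr}\sqrt K$ is never larger, and it can be $\sqrt N$ times smaller.

The proof needs one fact about $\hat K_k$. Let $D_k=\operatorname{diag}(\lambda,\dots,\lambda,\beta)$, of size $k$, and note that $\operatorname{tr}D_k^{-1}\le2/\beta$.

**Lemma 2.** *With probability at least $1-2N^2e^{-L}$, for all $k\le N$ and $x\in\mathbb R^k$,*
$$\big|x^\top(\hat K_k-K_{[k]})x\big|\le\tfrac12\,x^\top(K_{[k]}+D_k)x.\tag{5}$$

*Proof.* Condition on $\mathcal F_{k-1}$. Put $S=K_{[k]}+D_k$ and $X_i=S^{-1/2}\xi_{k,i}\xi_{k,i}^\top S^{-1/2}$. Since $\mathbb E\,\xi_{k,i}\xi_{k,i}^\top=K_{[k]}$, we have $\mathbb EX_i\preceq I$. The squared coordinates of $\xi_{k,i}$ are at most $1/2$, so $\|X_i\|\le\xi_{k,i}^\top D_k^{-1}\xi_{k,i}\le1/\beta$.

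Theorem 1(b) therefore applies to $Y_i=X_i-\mathbb EX_i$ with $B=1/\beta$, $\sigma^2=p/\beta$ and $t=p/2$. It shows that (5) fails with probability at most $2ke^{-3p\beta/28}\le2ke^{-L}$. Sum over $k$. □

*Proof (Theorem 2).* **Coverage.** Fix $s\le k$, and let $x$ be $u_s$ or a probe of step $s$. Condition on $\mathcal F_{s-1}$ and on the first $2p$ examples of batch $s$. This fixes $x$ and $\phi_s$, while the $T=(k-s+1)p$ examples in $\bar\phi_{s,k}$ remain i.i.d. with law $\mathcal D$.

The variable $x^\top(\phi_s(Z)-\mathbf r_s)$ has variance $x^\top K_{[s]}x$. Its absolute value is at most $\|x\|_1\le(2x^\top D_sx/\beta)^{1/2}$. Since $L/(9T\beta)\le1/90$, Theorem 1(a) gives, with probability at least $1-2e^{-L}$,
$$\big|x^\top(\bar\phi_{s,k}-\mathbf r_s)\big|\le\sqrt{\frac{2L}T}\Big(\sqrt{x^\top K_{[s]}x}+\sqrt{x^\top D_sx/90}\Big).$$
There are at most $2N^3$ triples $(x,s,k)$. All these inequalities and (5) thus hold with probability at least $1-6N^3e^{-L}=1-\delta$. We work on this event from now on.

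By (5), $K_{[s]}+D_s\preceq2(\hat K_s+D_s)$. Cauchy–Schwarz then gives
$$\big(x^\top(\bar\phi_{s,k}-\mathbf r_s)\big)^2\le\frac{5L}{(k-s+1)p}\,x^\top(\hat K_s+D_s)x.\tag{6}$$

For $v\in\mathbb R^k$ and $u=e_k-v$, define
$$\hat\rho_k(v)=u^\top(\hat K_k+\beta I)u+\lambda\|v\|^2=u^\top Q_ku-2\lambda e_k^\top u+\lambda.$$
Its minimizer is $v_k$ and its minimum is $\lambda e_k^\top v_k$. The first $k-1$ coordinates of $u$ and $v$ are opposite, so
$$u^\top D_ku\le\beta\|u\|^2+\lambda\|v\|^2.\tag{7}$$

Since $r_k=(u_k+v_k)^\top\mathbf r_k$, identity (2) gives
$$\hat r_k-r_k=u_k^\top(\bar\phi_{k,k}-\mathbf r_k)+\sum_{i\le s\le k}\alpha^k_{s,i}\,c_{s,i}^\top(\bar\phi_{s,k}-\mathbf r_s).$$
By (6) and (7), the square of the first term is at most $(5L/p)\,\lambda e_k^\top v_k$. For the second term, use Cauchy–Schwarz, (6), (2) and $\hat K_s+D_s\preceq Q_s$. Its square is at most $(5L/p)\,a_k\sum_{s\le k}b_s/(k-s+1)$. Hence $|\hat r_k-r_k|\le W_k$.

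**Cost of the residuals.** Put $Q=K+(\lambda+\beta)I$ and $\gamma=1+\ln\det(I+mK/N)$. Define $\rho_k$ like $\hat\rho_k$, with $K_{[k]}$ in place of $\hat K_k$. By (5) and (7), $\frac12\rho_k\le\hat\rho_k\le\frac32\rho_k$. With $\det Q_{[0]}=1$, Cramer's rule gives
$$\min\rho_k=\lambda\Big(1-\frac{\lambda\det Q_{[k-1]}}{\det Q_{[k]}}\Big)\le\lambda\ln\frac{\det Q_{[k]}}{\lambda\det Q_{[k-1]}}.$$
The right-hand sides sum to $\lambda\ln\det\big((1+\frac1N)I+K/\lambda\big)$. This is at most $\lambda\gamma$, because $\lambda\ge N/m$. Consequently
$$\sum_k\hat\rho_k(v_k)\le\tfrac32\lambda\gamma,\qquad\sum_k\rho_k(v_k)\le3\lambda\gamma.\tag{8}$$

**Cost of the probes.** By (5), $Q_k\preceq\frac32Q_{[k]}$. Lemma 1(ii) gives $\sum_ka_k\le\sqrt6\,\nu_N$. Here $\nu_N=\|Q^{1/2}V\|_*$, where $V$ has columns $v_1,\dots,v_N$. The matrix $Q^{1/2}V$ has the same singular values as
$$\begin{pmatrix}(K+\beta I)^{1/2}V\\\sqrt\lambda\,V\end{pmatrix}=\begin{pmatrix}(K+\beta I)^{1/2}\\0\end{pmatrix}+\begin{pmatrix}(K+\beta I)^{1/2}(V-I)\\\sqrt\lambda\,V\end{pmatrix}.$$
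Column $k$ of the last matrix has squared norm $\rho_k(v_k)$. By (8), the singular values of that matrix sum to at most $\sqrt{3N\lambda\gamma}$. Therefore
$$\nu_N\le\operatorname{tr}\sqrt K+N\sqrt\beta+N\sqrt{3\beta\gamma}.\tag{9}$$

Finally, Cauchy–Schwarz, (8) and Lemma 1(i) give
$$\sum_kW_k\le\sqrt{\frac{5L}p}\left(\sqrt{\tfrac32N\lambda\gamma}+\sqrt{H\sum_ka_k\sum_kb_k}\right)\le\sqrt{\frac{15L}m}\Big(N\sqrt{\tfrac32\beta\gamma}+\sqrt{12H}\,\nu_N\Big).$$
Substituting (9) and $\beta=30L/m$ proves (4). □

*Remark 1.* The logarithms in the leading term of (4) are necessary when $\delta\le\min(1/N,1/16)$ and $m\ge\ln(1/\delta)$. Take $Z\sim\mathrm{Bernoulli}(\theta)$ and $f_k(Z)=Z/\sqrt k$. Compare $\theta=\frac12$ with $\theta_k=\frac12+\frac14\sqrt{\ln(1/\delta)/(km)}$. The Kullback–Leibler divergence over $k$ batches is at most $\frac14\ln(1/\delta)$.

By the data-processing inequality, under $\theta=\frac12$ a valid interval misses $\theta_k/\sqrt k$ with probability at most $\frac14+\ln2/\ln(1/\delta)\le\frac12$. It thus contains both candidate means with probability at least $7/16$. Since $\operatorname{tr}\sqrt K=\sqrt H/2$, every valid procedure has $\mathbb E\sum_kW_k\ge\frac1{10}\sqrt{H\ln(1/\delta)/m}\,\operatorname{tr}\sqrt K$.

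## 4 APPLICATION TO ONLINE LEARNING

### 4.1 Online Learning and the Spectrum of a Run

Let $z_i=(\boldsymbol x_i,y_i)$ be i.i.d. with law $\mathcal D$. The hypothesis $h_t$ is any measurable function of $z_1,\dots,z_t$ and of an independent random seed. Its loss $\ell_t(z)=\ell(h_t(\boldsymbol x),y)$ lies in $[0,1]$, and $R(h_t)=\int\ell_t\,d\mathcal D$. An estimate of $R(h_t)$ has *look-ahead $m$* if it is issued at time $t+m$. The learner keeps running in the meantime and may react to all estimates already issued.

Take $m$ a multiple of $3$ and $n=Nm$. Let $K$ now be the $n\times n$ covariance matrix of $\ell_0,\dots,\ell_{n-1}$ under $\mathcal D$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K/n$, and define the *spectral tails*
$$\tau_r=\sum_{i>r}\mu_i,\qquad0\le r\le n.$$
Thus $\tau_0\le1/4$ is the average variance. The Eckart–Young theorem, and the fact that centering is a contraction, give
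$$\tau_r\le\frac1n\sum_t\|\ell_t-g_t\|^2_{L^2(\mathcal D)}\quad\text{whenever the }g_t\text{ span at most }r\text{ dimensions}.\tag{10}$$
The minimax rate will be
$$\Psi(\tau)=\Psi_1+\Psi_2,\qquad\Psi_1=\sqrt{\frac1n\sum_{r=0}^{N-1}\tau_r},\qquad\Psi_2=\frac1m\sqrt{\min_{0\le r\le n}(r+m\tau_r)}.$$

### 4.2 Empirical Bernstein Inequalities for Every Hypothesis

**Theorem 3 (Risk of every online hypothesis).** *Let $L=\ln(6mN^3/\delta)$. There are intervals $\hat R_t\pm W_t$ with look-ahead $m$, computed from out-of-sample losses only, with the following property. For every algorithm and every $\mathcal D$, with probability at least $1-\delta$, we have $|\hat R_t-R(h_t)|\le W_t$ for all $t<n$, and*
$$\sum_tW_t\le14\sqrt{HL}\,\operatorname{tr}\sqrt K+\frac{230nL}m\sqrt{H\Big(1+\ln\det\big(I+\tfrac mnK\big)\Big)},\tag{11}$$
$$\frac1n\sum_tW_t\le230L^2\Big(\Psi(\tau)+\frac1m\Big).\tag{12}$$

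*Proof.* Fix $0\le j<m$. The losses $\ell_t$ with $t\equiv j\pmod m$, together with the batches $z_{t+1},\dots,z_{t+m}$, form an adapted sequence of length $N$. Apply Theorem 2 to each of these $m$ sequences at level $\delta/m$.

Let $q_t$ be the columns of $K^{1/2}$ and put $C_j=\sum_{t\equiv j}q_tq_t^\top$. Then $\sum_jC_j=K$, and $C_j$ has the same nonzero eigenvalues as the covariance matrix of sequence $j$. By concavity,
$$\sum_j\operatorname{tr}\sqrt{C_j}\le\sqrt m\,\operatorname{tr}\sqrt K,\qquad\frac1m\sum_j\ln\det\big(I+\tfrac mNC_j\big)\le\ln\det\big(I+\tfrac mnK\big).$$
Summing (4) over $j$, with Jensen's inequality for the square root, gives (11).

For (12) we bound $\sum_j\operatorname{tr}\sqrt{C_j}$ differently. Let $\Omega$ act as multiplication by $\min(i,N)$ on the $i$-th eigenvector of $K$. Then $\operatorname{tr}(\Omega K)=n\sum_{r<N}\tau_r=n^2\Psi_1^2$. The projection $\Pi_j$ onto the range of $C_j$ has rank at most $N$, so $\operatorname{tr}(\Omega^{-1}\Pi_j)\le H$. Two uses of Cauchy–Schwarz give
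$$\sum_j\operatorname{tr}\sqrt{C_j}\le\sum_j\sqrt{\operatorname{tr}(\Omega C_j)\operatorname{tr}(\Omega^{-1}\Pi_j)}\le n\sqrt{mH}\,\Psi_1.$$
Also $\sum_i\ln(1+m\mu_i)\le L(r+m\tau_r)$ for every $r$. Since $1\le H\le L$, summing (4) now gives (12). □

Every interval is valid, and its width is observed. The guarantee on the widths is an average one: all but a fraction $\varepsilon$ of them are within $1/\varepsilon$ times the bound (12).

Testing $h_t$ alone on its $m$ examples gives the rate $\sqrt{\tau_0/m}+1/m$. Since $\Psi\le2\sqrt{\tau_0/m}$, Theorem 3 loses at most logarithms against that rate. It can gain polynomial factors.

- **Low rank.** If $K$ has rank $d$, then $\Psi\le\sqrt{d\tau_0/n}+\sqrt d/m$. With $m\asymp\sqrt n$ the average width is $\tilde O(\sqrt{d/n})$, against $n^{-1/4}$ for separate tests.
- **Small covering numbers.** Suppose that for every $\varepsilon\le1$ the losses are covered by $O(\varepsilon^{-2})$ balls of radius $\varepsilon$ in $L^2(\mathcal D)$. Then $\tau_r=O(1/r)$ by (10). With $m\asymp n^{2/3}$ the average width is $\tilde O(n^{-1/2})$, against $n^{-1/3}$.

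In both cases the subspace or the cover may depend on the data arbitrarily, and the procedure is not told that it exists.

**Case of a Known Input Distribution.** Consider binary classification with the 0-1 loss, where labels and predictions lie in $\{-1,1\}$. Suppose that we know the agreement matrices $G_t=\big(\mathbb E_X[h_s(X)h_{s'}(X)]\big)_{1\le s,s'\le t}$, which involve no labels. Then $h_t$ can be certified from the examples it was trained on.

**Theorem 4 (No look-ahead).** *Let $\nu_t=\operatorname{tr}\sqrt{G_t+n^{-2}I}$, $\nu_0=0$, $b_t=\nu_t-\nu_{t-1}$ and $L=\ln(6n^3/\delta)$. There are estimates $\hat R_t$, issued at time $t$, such that with probability at least $1-\delta$, for all $1\le t\le n$,*
$$|\hat R_t-R(h_t)|\le W_t:=3\sqrt{L\,b_t\sum_{s\le t}\frac{b_s}{t-s+1}}.$$
*Moreover $\sum_tW_t\le3\sqrt{L\ln(en)}\,\big(\operatorname{tr}\sqrt{G_n}+1\big)$.*

*Proof.* Run Definition 2 with $v_t=e_t$ and $Q_t=G_t+n^{-2}I$. By Lemma 1 with $Q=Q_n$, its quantities $b_t$ are those of the statement, and $a_t\le2b_t$.

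For a probe $c$ of step $s$, the variable $\xi=Y\sum_jc(j)h_j(X)$ has second moment at most $\sigma^2=c^\top Q_sc$. At time $t$ we have $T=t-s$ fresh copies of it. If $T=0$, estimate its mean by $0$. Otherwise clip the copies to $[-B,B]$, where $B=\sigma\sqrt{T/L}$, and average them.

Clipping creates a bias of at most $\sigma^2/(4B)$. By Theorem 1(a), the total error is at most $(\frac14+\sqrt2+\frac23)\sigma\sqrt{L/T}$ with probability at least $1-2e^{-L}$. For every $T\ge0$, the squared error is thus at most $11L\sigma^2/(t-s+1)$. Take a union bound over the at most $n^3$ pairs $(c,t)$.

Combine these estimates with the weights $\alpha^t_{s,i}$. By (2) and Cauchy–Schwarz, this estimates $\mathbb E[Yh_t(X)]=1-2R(h_t)$ with squared error at most $22Lb_t\sum_{s\le t}b_s/(t-s+1)$. This proves the first claim. The second follows from Cauchy–Schwarz and $\nu_n\le\operatorname{tr}\sqrt{G_n}+1$. □

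### 4.3 Optimality

We return to an unknown $\mathcal D$. The estimators below are arbitrary functions of the data, chosen with knowledge of the algorithm. They include cross-validation and every other method based on retraining.

**Theorem 5 (Lower bound for every spectrum).** *Let $\frac14\ge\bar\tau_0\ge\dots\ge\bar\tau_{n-1}>\bar\tau_n=0$. There are a finite example space, a loss in $[0,1]$ and a deterministic online algorithm with the following property. For all estimators $\hat R_t(z_1,\dots,z_{t+m})$, there is a distribution under which every run satisfies $\tau_r\le\bar\tau_r$ for all $r$, and*
$$\mathbb E\,\frac1n\sum_t|\hat R_t-R(h_t)|\ge\frac{\Psi(\bar\tau)}{25\sqrt H}.$$

*Proof.* We draw $\mathcal D$ at random and bound the error averaged over this draw. Standard additive secret sharing makes retraining useless.

**The examples.** Let $M$ be a large multiple of $m$. All $o(1)$ terms refer to $M\to\infty$. For every tuple $I$ of fewer than $n$ distinct indices in $\{1,\dots,M\}$, and every $i\notin I$, we will choose a secret bit $s(I,i)$. Independently for each secret, draw $|I|+1$ bits uniformly subject to having parity $s(I,i)$. Give one of these *shares* to each index in $(I,i)$.

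The example $\zeta_i$ lists $i$ and all its shares, each labelled by its tuple. The distribution $\mathcal D$ is uniform on $\zeta_1,\dots,\zeta_M$. The example space consists of all lists of this format.

Let $I_t$ be the tuple of indices of $z_1,\dots,z_t$. For an example $z$ with index $i$, let $g_t(z)$ be the parity of the shares labelled $(I_t,i)$ in $z_1,\dots,z_t,z$. Set $g_t(z)=0$ if an index is repeated. This rule does not depend on $\mathcal D$. The hypotheses will be multiples of these functions, and the loss is the prediction itself.

The indices of the stream are independent of the secrets, and they are distinct with probability $1-o(1)$. Any proper subset of the shares of a secret is uniform. Hence, given the indices, the law of the observed examples depends only on those secrets whose indices have all been observed.

**The term $\Psi_1$.** Choose $1\le d\le N$ maximizing $d\bar\tau_{d-1}$, and put $v=\bar\tau_{d-1}$. Then $\sum_{r<N}\bar\tau_r\le Hdv$. Let $\varepsilon=\frac14\sqrt{d/n}$. Draw independent uniform signs $\theta_I$, and then independent secrets $s(I,i)\sim\mathrm{Bernoulli}\big((1+\varepsilon\theta_I)/2\big)$.

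The algorithm outputs $h_t=2\sqrt v\,g_{t_0}$, where $t_0$ is the largest multiple of $\lceil n/d\rceil$ not exceeding $t$. There are at most $d$ distinct hypotheses, each with variance at most $v$. So $\tau_r\le\bar\tau_r$ for all $r$.

We have $R(h_t)=\sqrt v\,(1+\varepsilon\theta_{I_{t_0}})+o(1)$ in $L^1$. At time $t+m$, the data depend on this sign only through $t+m-t_0\le2n/d$ secrets. Each contributes at most $3\varepsilon^2$ to the Kullback–Leibler divergence between the two signs. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound now gives
$$\mathbb E|\hat R_t-R(h_t)|\ge\frac{\varepsilon\sqrt v}2-o(1)\ge\frac{\Psi_1(\bar\tau)}{8\sqrt H}-o(1).$$

**The term $\Psi_2$.** Let $X=\min_r(r+m\bar\tau_r)$, so that $0<X\le m/4$. Put $d=\lceil X/2\rceil\le m$ and $v=\bar\tau_{d-1}$. Then $mv\ge X-(d-1)\ge X/2$. With $a=\min(1,\sqrt{mv/d})$, we have $a^2d\ge X/2$.

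Draw independent fair bits $\sigma(I,j)$ for $1\le j\le d$. Set $s(I,i)=\sigma(I,j)$ if $i\equiv j\pmod m$ for some $1\le j\le d$, and $s(I,i)=0$ otherwise. The algorithm outputs $h_t=ag_t$.

Then $\tau_0\le a^2d/m\le v$. Outside at most $n$ indices, $h_t$ agrees with a combination of the indicators of the $d$ residue classes. By (10), $\tau_d\le n/M$. Thus $\tau_r\le\bar\tau_r$ for all $r$ once $M$ is large.

When the indices are distinct, $R(h_t)=\frac am\sum_j\sigma(I_t,j)+o(1)$. Let $J$ be the number of these $d$ classes missed by $z_{t+1},\dots,z_{t+m}$. Given the data and the other bits, the corresponding $\sigma(I_t,j)$ remain independent and fair. By symmetry and Khintchine's inequality [Szarek, 1976], a sum of $J$ fair bits has mean distance at least $\sqrt{J/8}$ from any constant. Also
$$\mathbb E\sqrt J\ge\frac{\mathbb EJ}{\sqrt d}=\sqrt d\,\Big(1-\frac1m\Big)^m\ge\frac{\sqrt d}4.$$
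Therefore
$$\mathbb E|\hat R_t-R(h_t)|\ge\frac{a\sqrt d}{8\sqrt2\,m}-o(1)\ge\frac{\Psi_2(\bar\tau)}{16}-o(1).$$

The better of the two constructions gives at least $\Psi(\bar\tau)/(24\sqrt H)-o(1)$, uniformly over the estimators. Take $M$ large enough. □

If $\bar\tau_0\ge1/m$, then $\Psi(\bar\tau)\ge1/m$, and Theorems 3 and 5 match up to logarithmic factors. A single procedure attains all these rates without knowing $\bar\tau$.

## 5 BOUNDING THE RISK OF EACH SGD ITERATE

### 5.1 Stochastic Gradient Descent

Consider the iterates $\mathbf w_{t+1}=\Pi(\mathbf w_t-\eta\mathbf g_t)$ with $\eta=n^{-1/2}$, where $\Pi$ projects onto a closed convex domain containing $\mathbf w_0$. The vector $\mathbf g_t$ is computed from $\mathbf w_t$ and $z_{t+1}$, and $\|\mathbf g_t\|\le1$. Its conditional mean is a subgradient of a training objective $F$ at $\mathbf w_t$, or its gradient in the smooth case. The loss to be certified may differ from the training loss. We assume only that it lies in $[0,1]$ and is $1$-Lipschitz in $\mathbf w$.

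### 5.2 Width of the Intervals

**Corollary 1.** *Take $\delta=1/n$ in Theorem 3 and let $\bar W=\mathbb E\frac1n\sum_t\min(W_t,1)$. The following bounds hold in every dimension.*

(a) *If $F$ is convex, the domain has diameter at most $1$ and $m\ge n^{2/3}$, then $\bar W=\tilde O(n^{-1/2})$.*

(b) *If there is no projection, $F\ge0$ has a $1$-Lipschitz gradient, $F(\mathbf w_0)\le1$ and $m\ge n^{11/20}$, then $\bar W=\tilde O(n^{-3/8})$.*

*Proof.* The function $\Psi$ is concave and nondecreasing, so by (12) it suffices to bound $\Psi(\mathbb E\tau)$. For $1\le r\le n$, cut the run into at most $r$ consecutive blocks of length $k=\lceil n/r\rceil\le2n/r$, the last one possibly shorter. We apply (10) with one reference iterate per block.

(a) Let $\epsilon_s=\mathbb EF(\mathbf w_s)-\inf F$. For any $\mathbf w$ in the domain that is determined by time $i$, convexity gives
$$\mathbb E\|\mathbf w_{i+1}-\mathbf w\|^2\le\mathbb E\|\mathbf w_i-\mathbf w\|^2+\eta^2+2\eta\,\mathbb E[F(\mathbf w)-F(\mathbf w_i)].$$
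Summing with $\mathbf w$ fixed gives $\sum_{s<n}\epsilon_s\le\sqrt n$. Taking $\mathbf w=\mathbf w_s$ gives $\mathbb E\|\mathbf w_t-\mathbf w_s\|^2\le(t-s)(\eta^2+2\eta\epsilon_s)$ for $t\ge s$.

Approximate the losses of the first block by $0$. For each later block, use the iterate of the preceding block with the smallest $\epsilon_s$. Then
$$\mathbb E\tau_r\le\frac kn+2k\eta^2+\frac{4\eta k}n\sum_s\epsilon_s\le\frac{7k}n\le\frac{14}r.$$
So $\Psi_1=O(\sqrt{\ln n/n})$. Choosing $r=\lceil n^{1/3}\rceil$ gives $\Psi_2=O(n^{-1/2})$.

(b) Smoothness gives $\mathbb EF(\mathbf w_{i+1})\le\mathbb EF(\mathbf w_i)-\eta\,\mathbb E\|\nabla F(\mathbf w_i)\|^2+\eta^2/2$. Hence $\sum_{i<n}\mathbb E\|\nabla F(\mathbf w_i)\|^2\le\frac32\sqrt n$.

Let $t$ lie in a block $\mathcal B$ starting at $s$. Splitting the displacement into a martingale and a drift,
$$\mathbb E\|\mathbf w_t-\mathbf w_s\|^2\le2\eta^2k+2\eta^2k\sum_{i\in\mathcal B}\mathbb E\|\nabla F(\mathbf w_i)\|^2.$$
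Averaging over $t$ yields $\mathbb E\tau_r\le4/r+12\sqrt n/r^2$. Together with $\tau_r\le1/4$, this gives $\sum_r\mathbb E\tau_r=O(n^{1/4})$, so $\Psi_1=O(n^{-3/8})$. Choosing $r=\lceil n^{7/20}\rceil$ gives $\Psi_2=O(n^{-3/8})$. □

At the smallest look-aheads allowed here, separate tests give $n^{-1/3}$ and $n^{-11/40}$. For this step size, the stability bound of Pardeshi et al. [2025] gives a standard deviation of order $n^{-1/4}$, although their estimator needs only constant memory and one example of look-ahead. The assumptions of Corollary 1 serve only to bound the widths, and the intervals remain valid when they fail.

## 6 CONCLUSION AND OUTLOOKS

The learning curve of any online algorithm can be certified from its own training stream. For each spectrum and each look-ahead, the best achievable average accuracy is $\Psi$, up to logarithmic factors and an additive $1/m$.

Our procedure runs in polynomial time, but it stores every hypothesis and its constants are not optimized. It would be useful to know how many stored hypotheses are needed to attain $\Psi$. Other open points are the exact logarithmic factors in the second term of (4), and the number of unlabeled examples that can replace the known input distribution in Theorem 4.

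## References

R. Bhatia. *Matrix Analysis*. Springer, 1997.

A. Blum, A. Kalai, and J. Langford. Beating the Hold-Out: Bounds for K-fold and Progressive Cross-Validation. In *COLT*, 1999.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the Generalization Ability of On-Line Learning Algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

N. Cesa-Bianchi and C. Gentile. Improved Risk Tail Bounds for On-Line Algorithms. *IEEE Transactions on Information Theory*, 54(1), 2008.

M. B. Cohen, C. Musco, and J. Pachocki. Online Row Sampling. arXiv:1604.05448, 2016.

J. Duchi, E. Hazan, and Y. Singer. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. *Journal of Machine Learning Research*, 12, 2011.

A. Fisch, D. Deutsch, J. Maynez, A. Agarwal, J. Berant, W. Cohen, A. Globerson, and J. Eisenstein. CollabEval: Statistically Efficient Collaborative Model Evaluation via Matrix Completion. arXiv:2607.05046, 2026.

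S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-Uniform, Nonparametric, Nonasymptotic Confidence Sequences. *The Annals of Statistics*, 49(2), 2021.

Z. Jia, K. Imai, and M. L. Li. Cramming Contextual Bandits for On-policy Statistical Evaluation. arXiv:2403.07031, 2024.

A. Maurer and M. Pontil. Empirical Bernstein Bounds and Sample Variance Penalization. In *COLT*, 2009.

Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes Un-Expected Bernstein Inequality. In *NeurIPS*, 2019.

A. Nikolov, H. Tang, and J. Ullman. Online Matrix Factorization, Online Private Query Release, and Online Discrepancy Minimization. In *STOC*, 2026. arXiv:2605.08358.

K. Pardeshi, B. Wilder, and A. Singh. OEUVRE: OnlinE Unbiased Variance-Reduced loss Estimation. arXiv:2510.22744, 2025.

T. Peel, S. Anthoine, and L. Ralaivola. Empirical Bernstein Inequality for Martingales: Application to Online Learning. Preprint, 2013.

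U. Şimşekli, O. Sener, G. Deligiannidis, and M. A. Erdogdu. Hausdorff Dimension, Heavy Tails, and Generalization in Neural Networks. In *NeurIPS*, 2020.

S. J. Szarek. On the Best Constants in the Khinchin Inequality. *Studia Mathematica*, 58, 1976.

E. Tolochinsky, Y. Tenzer, and Y. Romano. Valid Best-Model Identification for LLM Evaluation via Low-Rank Factorization. arXiv:2605.10405, 2026.

J. A. Tropp. User-Friendly Tail Bounds for Sums of Random Matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal, and U. Şimşekli. Stability, Complexity and Data-Dependent Worst-Case Generalization Bounds. arXiv:2507.06775, 2025.

Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes: A Frequentist Approach to Sequential Prior Updates with No Information Loss. In *NeurIPS*, 2024.
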